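# High Dimensional Classification beyond Gaussian Mixtures: A Universally Optimal Ensemble of Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification when the dimension $p$ and the sample size $n>p$ are large and comparable. The features have an arbitrary unknown covariance and one informative component, whose joint law with the label is also unknown. We construct a single classifier, from a linear combination of unregularized convex empirical risk minimizers, whose error is governed by the largest critical point of an explicit scalar potential. Under a density condition, we prove that no learning rule, even one that is told the law, beats in the worst case the error given by the global minimizer of the same potential. The classifier is therefore asymptotically minimax for all such laws and all ratios $n/p$ at which these two points agree. In every case it is optimal among first-order methods. Its members can be trained with losses arbitrarily close to the square loss, although on some noisy Gaussian mixtures every single smooth, strongly convex loss is suboptimal.

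## 1. Introduction

A linear classifier is usually learned by minimizing a convex loss over the training set. When $n/p$ is finite, the choice of loss affects the test error at leading order. Mai & Liao (2019) found a simple answer for a mixture of two Gaussians: the square loss is the best convex loss for every $n/p$, mean and covariance. They also considered real linear combinations of classifiers trained with different losses, and showed that these ensembles do not improve on the square loss.

That answer depends on the Gaussian model, and the comparison is only with other convex losses. For other models, the best convex loss depends on the data distribution and on $n/p$ (Bean et al., 2013; Taheri et al., 2020). For non-Gaussian mixtures, Mai & Liao (2024) showed that the square loss can be suboptimal and left the optimal design open. In penalized regression, convexity itself has a statistical cost (Celentano & Montanari, 2022).

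The known limits for wider classes of procedures require more structure. Barbier et al. (2019) computed the Bayes error of generalized linear models with independent features and a known link. Celentano et al. (2020) and Montanari & Wu (2022) identified the best first-order method in that setting. For arbitrary covariance, Dicker (2013) treated linear regression among equivariant estimators. As for ensembles, Loureiro et al. (2022) and Koriyama et al. (2024) computed the risk of a given collection of convex learners, but not the best risk over all collections.

We ask whether a universally optimal classifier exists when the law of the informative component is unknown and the competitors are unrestricted. Our findings are as follows.

- **The limit of ensembles.** We determine the best performance of linear ensembles of convex losses for every law of the informative component. It equals the best performance that first-order methods can guarantee (Theorems 1 and 4).
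- **One classifier for all laws.** A fixed procedure reaches this limit without knowing the law or the covariance (Theorem 2).
- **Optimality among all learning rules.** We prove a minimax lower bound for non-Gaussian mixtures with unknown covariance. Our classifier attains it whenever a scalar potential is minimized only at its largest critical point (Theorem 3 and Corollary 1).

Section 2 sets up the problem. Section 3 presents the classifier and Section 4 its optimality. Section 5 gives the deterministic description behind the construction, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2. Preliminaries

Throughout, $N$ denotes a standard Gaussian variable independent of everything else. Limits of random quantities are in probability. Primes on functions denote derivatives in the first argument.

The training samples $(\mathbf x_i,y_i)$, $i\le n$, are independent copies of $(\mathbf x,y)$, where

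$$
\mathbf x=\mathbf A\begin{pmatrix}z\\ \mathbf g\end{pmatrix},\qquad (z,y)\sim P,\qquad \mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_{p-1}). \tag{1}
$$

Here $P$ is a law on $\mathbb R\times\{\pm1\}$, the vector $\mathbf g$ is independent of $(z,y)$, and $\mathbf A$ is any invertible matrix. Both $P$ and $\mathbf A$ are unknown. The matrix $\mathbf X\in\mathbb R^{n\times p}$ has rows $\mathbf x_i^{\mathsf T}$.

**Assumption 1 (Growth rate and signal).** As $n\to\infty$, $p/n\to\gamma\in(0,1)$, and we write $\alpha=1-\gamma$. The law $P$ is fixed, both labels have positive probability, $\mathbb E z^2=1$, and $\tau\equiv\mathbb E[yz]>0$.

The balanced mixture $\mathcal N(y\boldsymbol\mu,\boldsymbol\Sigma)$ is the case $z=(\Delta y+N)/\sqrt{1+\Delta^2}$, with $\Delta^2=\boldsymbol\mu^{\mathsf T}\boldsymbol\Sigma^{-1}\boldsymbol\mu$. Model (1) also covers noisy labels, classes that are skewed or multimodal along the informative direction, and single-index models with Gaussian features.

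**Assumption 2 (Loss function).** Losses belong, for some $\delta\in(0,1)$, to the class $\mathcal L_\delta$ of functions $\ell(t,y)$ that are $C^2$ in $t$ with $|\ell''-1|\le\delta$.

Up to a constant factor, this covers every $C^2$ loss whose curvature lies between two positive constants. The empirical risk minimizer is

$$
\hat{\boldsymbol\beta}_\ell=\operatorname*{argmin}_{\boldsymbol\beta\in\mathbb R^p}\frac1n\sum_{i=1}^n\ell(\mathbf x_i^{\mathsf T}\boldsymbol\beta,y_i). \tag{2}
$$

For any $\boldsymbol\beta$, write $\mathbf A^{\mathsf T}\boldsymbol\beta=(m(\boldsymbol\beta),\boldsymbol\beta^\perp)$ and $\sigma(\boldsymbol\beta)=|\boldsymbol\beta^\perp|$. The score of a new sample is distributed, jointly with its label, as $mz+\sigma N$. Its quality is thus measured by the noise-to-signal ratio

$$
\nu(\boldsymbol\beta)=\sigma(\boldsymbol\beta)^2/m(\boldsymbol\beta)^2,
$$

with $\nu=\infty$ if $m=0$. A change of variables in (2) shows that $\mathbf A^{\mathsf T}\hat{\boldsymbol\beta}_\ell$ does not depend on $\mathbf A$.

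Our results involve the scalar observation $r=z+\sqrt c\,N$. Define

$$
\eta_c=\mathbb E[z\mid r,y],\quad V_c=\operatorname{Var}(z\mid r,y),\quad M(c)=\mathbb E V_c,\quad \mathcal E(c)=\inf_\phi\mathbb P(\phi(r)\ne y).
$$

The functions $M$ and $\mathcal E$ are continuous and nondecreasing on $[0,\infty)$, and $M\le1-\tau^2$. The best rule based on the score $\mathbf x^{\mathsf T}\boldsymbol\beta$ has error $\mathcal E(\nu(\boldsymbol\beta))$. We write $\mathcal M(\hat\phi)$ for the test error of a classifier $\hat\phi$, conditionally on $\hat\phi$ and $\mathbf A$.

## 3. Main Results and Improvements

The central quantity is the finite number

$$
\nu_*=\sup\Big\{c\ge0:\ M(c)\ge\frac{\alpha c}{1+\alpha c}\Big\}. \tag{3}
$$

If $\nu_*>0$, the inequality in (3) is an equality at $c=\nu_*$. Our first theorem identifies $\nu_*$ as the exact limit of ensembles $\hat{\boldsymbol\beta}_{\rm ES}=\sum_{k=1}^Kw_k\hat{\boldsymbol\beta}_{\ell_k}$.

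**Theorem 1.** *Let Assumption 1 hold and fix any $\delta\in(0,1)$.*

*(a) For every $\varepsilon>0$ there are losses $\ell_1,\dots,\ell_K\in\mathcal L_\delta$ and real weights $w_k$, independent of $n$ and $\mathbf A$, such that $m(\hat{\boldsymbol\beta}_{\rm ES})\to1$ and $\sigma(\hat{\boldsymbol\beta}_{\rm ES})^2$ converges to a limit at most $\nu_*+\varepsilon$.*

*(b) For any fixed $\ell_1,\dots,\ell_K\in\mathcal L_\delta$ and any weights $w_k=O_P(1)$, possibly data dependent,*
$$\sigma(\hat{\boldsymbol\beta}_{\rm ES})^2\ge\nu_*\,m(\hat{\boldsymbol\beta}_{\rm ES})^2-o_P(1).$$

For the Gaussian mixture, $1/M(c)=1+\Delta^2+1/c$ and $\nu_*=\gamma/(\alpha\Delta^2)$. This is the value reached by least squares, in agreement with Mai & Liao (2019).

The losses and weights in Theorem 1(a) depend on $P$. We remove this dependence by stacking (Wolpert, 1992; Breiman, 1996), with no sign constraint on the weights.

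Fix $\delta$ and a sequence $\ell_1,\ell_2,\dots$ in $\mathcal L_\delta$ whose derivatives are dense, for locally uniform convergence, among the derivatives of members of $\mathcal L_\delta$. For instance, enumerate the losses for which $\ell'(0,\pm1)$ are rational and $\ell''(\cdot,\pm1)$ are piecewise linear with finitely many rational nodes and values.

Put $K_n=\lfloor n^{1/4}\rfloor$ and set aside two blocks of $\lceil\sqrt n\rceil$ samples.

1. Compute $\hat{\boldsymbol\beta}_{\ell_1},\dots,\hat{\boldsymbol\beta}_{\ell_{K_n}}$ on the remaining samples.
2. On the first block, regress the labels on the $K_n$ scores by least squares. Call the resulting combination $\hat{\boldsymbol\beta}_{\rm U}$.
3. On the second block, minimize the number of mistakes among rules that predict $+1$ when $\mathbf x^{\mathsf T}\hat{\boldsymbol\beta}_{\rm U}$ lies in a union of at most $K_n$ intervals. Call the result $\hat\phi_{\rm U}$.

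Ties are broken using only scores and labels. The law of $\mathcal M(\hat\phi_{\rm U})$ then does not depend on $\mathbf A$.

**Theorem 2.** *For every $P$ and $\gamma$ satisfying Assumption 1, and every sequence of matrices $\mathbf A$,*
$$
\nu(\hat{\boldsymbol\beta}_{\rm U})\le\nu_*+o_P(1),\qquad \mathcal M(\hat\phi_{\rm U})\le\mathcal E(\nu_*)+o_P(1).
$$

In fixed dimension, adaptive linear combinations of regression quantiles are known to be efficient (Portnoy & Koenker, 1989). That phenomenon rests on the linearity of influence functions, which is not available when $p$ is proportional to $n$.

## 4. Optimality

We now compare $\hat\phi_{\rm U}$ with arbitrary learning rules. They may be nonlinear, regularized, randomized or computationally unbounded, and they may depend on $P$.

**Assumption 3 (Density).** The law $P$ has a density $f(z,y)$ that is continuous at almost every $z$, and $f(z,y)e^{\alpha z^2/2}$ is bounded.

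This holds for the Gaussian mixture, with or without label noise, and for Gaussian single-index models with an almost everywhere continuous link. Define the potential

$$
\Psi(c)=I(z;\,z+\sqrt c\,N\mid y)-\frac\alpha2\log\Big(1+\frac1{\alpha c}\Big),\qquad c>0, \tag{4}
$$

where $I$ denotes conditional mutual information. The identity of Guo et al. (2005) gives

$$
\Psi'(c)=\frac1{2c^2}\Big(\frac{\alpha c}{1+\alpha c}-M(c)\Big).
$$

Thus $\Psi$ increases strictly to $0$ on $(\nu_*,\infty)$. Under Assumption 3 the density is bounded, so the information in (4) is at least $\frac12\log(1/c)-O(1)$. Hence $\Psi(c)\to\infty$ as $c\to0$.

It follows that $\Psi$ has a smallest global minimizer $\nu_0>0$. Its largest critical point is $\nu_*$, so $\nu_0\le\nu_*$.

Both of our lower bounds use the same random matrix. Draw $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\mathbf I_p)$, and put $R=|\boldsymbol\theta|/\sqrt p$ and $\mathbf e=\boldsymbol\theta/|\boldsymbol\theta|$. Let $\mathbf A_{\boldsymbol\theta}$ have first column $(\sqrt\alpha/R)\,\mathbf e$, the other columns being an orthonormal basis of $\mathbf e^\perp$.

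**Theorem 3.** *Let Assumptions 1 and 3 hold and let $\mathbf A=\mathbf A_{\boldsymbol\theta}$. Every sequence of learning rules satisfies*
$$\mathcal M(\hat\phi)\ge\mathcal E(\nu_0)-o_P(1).$$

Taking expectations in Theorems 2 and 3 gives our main conclusion.

**Corollary 1.** *Let Assumptions 1 and 3 hold. If $\nu_0=\nu_*$, and in particular if $\Psi$ has only one critical point, then*
$$
\lim_{n\to\infty}\ \inf_{\hat\phi}\ \sup_{\mathbf A}\ \mathbb E\,\mathcal M(\hat\phi)=\lim_{n\to\infty}\ \sup_{\mathbf A}\ \mathbb E\,\mathcal M(\hat\phi_{\rm U})=\mathcal E(\nu_*).
$$

In this case there is no asymptotic price for not knowing $P$, or for fitting only convex losses in dimension $p$.

When $\nu_0<\nu_*$, we have an algorithmic lower bound. A *first-order method* starts from the label vector and performs a fixed finite list of operations, independent of $n$. Each operation either multiplies an earlier vector by $\mathbf X/\sqrt p$ or its transpose, or applies a Lipschitz $C^1$ function entrywise to earlier vectors of equal length. Constant vectors are allowed. The output $\hat{\boldsymbol\beta}$ is one of the vectors in $\mathbb R^p$, divided by $\sqrt p$. Examples include gradient descent on smooth nonconvex objectives and approximate message passing.

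**Theorem 4.** *Let Assumption 1 hold and let $\mathbf A=\mathbf A_{\boldsymbol\theta}$. Every first-order method satisfies $\sigma(\hat{\boldsymbol\beta})^2\ge\nu_*\,m(\hat{\boldsymbol\beta})^2-o_P(1)$.*

We verify the condition of Corollary 1 in two families.

**Proposition 1.** *Let Assumptions 1 and 3 hold. If $f(z,y)e^{\alpha z^2/2}$ is log-concave in $z$, then $\nu_0=\nu_*$. This applies, for every $n/p>1$, to the Gaussian mixture and to the logistic, probit and sign models with Gaussian features.*

**Proposition 2.** *Consider the Gaussian mixture with $\Delta>0$, and flip each label independently with probability $\epsilon\in(0,1/2)$. For all sufficiently small $\gamma$, we have $\nu_0=\nu_*$, and there is $\varepsilon_1>0$ such that every $\ell\in\bigcup_{\delta<1}\mathcal L_\delta$ satisfies*
$$\mathbb P\big(\nu(\hat{\boldsymbol\beta}_\ell)\ge\nu_*+\varepsilon_1\big)\to1.$$

In this example $\mathcal E$ is strictly increasing. The ensemble is therefore minimax, while all single losses in Assumption 2 stay a fixed distance from the minimax error.

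## 5. Asymptotic Deterministic Description

Let $m\in\mathbb R$ and $c\ge0$, and let $h(\cdot,y)$ be Lipschitz and $C^1$. We call $(m,c,h)$ a *solution* if, for $r=mz+\sqrt c\,N$,

$$
\mathbb E[z\,h(r,y)]=0,\qquad \mathbb E[h'(r,y)]=1,\qquad \gamma\,\mathbb E[h(r,y)^2]=c. \tag{5}
$$

This is the usual system for M-estimators, written in terms of the residual function $h$. A solution is *stable* if $\gamma\,\mathbb E[h'(r,y)^2]<1$. It *represents* a loss $\ell\in\mathcal L_\delta$ if, for some $\kappa>0$,

$$
\ell'\big(t-\gamma h(t,y),y\big)=\kappa\,h(t,y)\quad\text{for all }t,y. \tag{6}
$$

In that case $h'=\ell''/(\kappa+\gamma\ell'')\in(0,1/\gamma)$, so the solution is stable. For example, the square loss $(t-y/\tau)^2/2$ is represented, with $\kappa=\alpha$, by

$$
m=1,\qquad h(t,y)=t-\frac y\tau,\qquad c=\frac{\gamma(1-\tau^2)}{\alpha\tau^2}. \tag{7}
$$

For two stable solutions and $|q|\le\sqrt{c_kc_l}$, set

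$$
\Gamma_{kl}(q)=\gamma\,\mathbb E\big[h_k(m_kz+\xi_k,y)\,h_l(m_lz+\xi_l,y)\big], \tag{8}
$$

where $(\xi_k,\xi_l)$ is centered Gaussian, independent of $(z,y)$, with variances $c_k,c_l$ and covariance $q$.

By Cauchy–Schwarz, $\Gamma_{kl}$ maps this interval into itself. Its derivative is $\gamma\mathbb E[h_k'h_l']$, so stability makes it a contraction. Let $C_{kl}$ be its fixed point, and note that $C_{kk}=c_k$. Contractions of this type appear in Koriyama et al. (2024) for bagging and in Montanari & Zhou (2026) for nonconvex risks.

**Proposition 3.** *Let Assumption 1 hold, and let $\ell_1,\dots,\ell_K\in\mathcal L_\delta$ be represented by solutions $(m_k,c_k,h_k)$. Then*
$$m(\hat{\boldsymbol\beta}_{\ell_k})\to m_k,\qquad (\hat{\boldsymbol\beta}_{\ell_k}^\perp)^{\mathsf T}\hat{\boldsymbol\beta}_{\ell_l}^\perp\to C_{kl}.$$
*The empirical law of $(\mathbf x_i^{\mathsf T}\hat{\boldsymbol\beta}_{\ell_k},y_i)$ converges in the Wasserstein distance $W_2$ to that of $(r_k-\gamma h_k(r_k,y),y)$, where $r_k=m_kz+\sqrt{c_k}N$.*

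The kernel $C$ is defined for all stable solutions, including those that represent no convex loss. To prove Theorem 1(a), we join (7) to a nearly optimal solution through a connected family of stable solutions, on which $C$ is real analytic. Analytic continuation then places the nearly optimal solution in the closed linear span of any neighborhood of the square loss.

## 6. Conclusion

Beyond Gaussian mixtures, the role of the universally optimal square loss passes to linear combinations of its convex perturbations. One such combination is optimal among first-order methods for every law in our model. Under Assumption 3, it is minimax among all learning rules whenever $\nu_0=\nu_*$.

The results have three limitations. We obtain no convergence rate, and the weights produced by continuation may be large. We do not determine the minimax error when $\nu_0<\nu_*$. Finally, the model has only one informative direction.

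---

# Supplementary Material

## A. State Evolution and Proof of Proposition 3

In Sections A and E, $\mathbb R^n$ and $\mathbb R^p$ carry the inner products $\langle\cdot,\cdot\rangle$ normalized by their dimension, with norms $\|\cdot\|$. For an $n\times p$ standard Gaussian matrix $\mathbf G$, put $\mathsf G=\mathbf G/\sqrt p$. Its adjoint is $\mathsf G^*=\sqrt p\,\mathbf G^{\mathsf T}/n$.

We use the state evolution theorem of Bayati & Montanari (2011) and Javanmard & Montanari (2013), in the form with memory used by Celentano et al. (2020) and Montanari & Wu (2022).

**Lemma 1 (State evolution).** *Let $\mathbf G$, $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and $(z_i,y_i)_{i\le n}\sim P^{\otimes n}$ be independent. For Lipschitz $C^1$ functions $F_t,B_t$ applied entrywise, define*

$$
\begin{aligned}
\mathbf a^t&=F_t(\boldsymbol\zeta^0,\dots,\boldsymbol\zeta^{t-1};\boldsymbol\theta),&\boldsymbol\xi^t&=\mathsf G\mathbf a^t-\gamma\sum_{j<t}\mathbb E[\partial_jF_t]\,\mathbf b^j,\\
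\mathbf b^t&=B_t(\boldsymbol\xi^0,\dots,\boldsymbol\xi^t;\mathbf z,\mathbf y),&\boldsymbol\zeta^t&=\mathsf G^*\mathbf b^t-\sum_{j\le t}\mathbb E[\partial_jB_t]\,\mathbf a^j.
\end{aligned}
$$

*The expectations refer to centered Gaussian sequences $(\xi^t)$ and $(\zeta^t)$, independent of $(z,y)$ and of $\theta\sim\mathcal N(0,1)$, with*
$$\mathbb E[\xi^s\xi^t]=\mathbb E[F_sF_t],\qquad\mathbb E[\zeta^s\zeta^t]=\gamma\,\mathbb E[B_sB_t].$$
*For each fixed $t$, the empirical laws of the rows of $(\boldsymbol\xi^{\le t},\mathbf z,\mathbf y)$ and $(\boldsymbol\zeta^{\le t},\boldsymbol\theta)$ converge in $W_2$ to the corresponding limit laws.*

Versions stated for light-tailed $z$ extend to finite variance by truncation. Indeed, all maps are Lipschitz, their derivatives are continuous, and $\mathsf G$ has operator norm $O_P(1)$.

**Proof of Proposition 3.** Take $\mathbf A=\mathbf I$, so that $\mathbf X=[\mathbf z,\mathbf G]$. We use Lemma 1 with $p-1$ columns.

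By rotational invariance and $\|\mathbf z\|\to1$, the extreme singular values of $\mathbf X/\sqrt n$ converge to $1\pm\sqrt\gamma$, as for a Gaussian matrix. With high probability, the objective (2) is therefore strongly convex and smooth, with constants depending only on $\gamma$ and $\delta$.

For one solution $(m,c,h)$, we start message passing at its stationary variance, as in Donoho & Montanari (2016). Put $\mathbf a^0=\sqrt c\,\boldsymbol\theta$ and $\mathbf b^{-1}=\mathbf 0$, and iterate

$$
\boldsymbol\xi^t=\mathsf G\mathbf a^t+\gamma\mathbf b^{t-1},\qquad \mathbf b^t=h(m\mathbf z+\boldsymbol\xi^t,\mathbf y),\qquad \mathbf a^{t+1}=\mathbf a^t-\mathsf G^*\mathbf b^t.
$$

By (5) and induction, this is an instance of Lemma 1 with $F_{t+1}=-\zeta^t$, and every $\xi^t$ has variance $c$. Interleaving the $K$ recursions gives another instance, in which

$$
\mathbb E[\xi_k^{s+1}\xi_l^{t+1}]=\Gamma_{kl}\big(\mathbb E[\xi_k^s\xi_l^t]\big).
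$$

By contraction, $\mathbb E[\xi_k^t\xi_l^t]\to C_{kl}$ and $\mathbb E[\xi_k^t\xi_k^{t+1}]\to c_k$ as $t\to\infty$. Hence $\|\mathbf a^{t+1}-\mathbf a^t\|$ and $\|\mathbf b^t-\mathbf b^{t-1}\|$ vanish when $n\to\infty$ and then $t\to\infty$.

The vector $\boldsymbol\beta^t=(m,\mathbf a^t/\sqrt{p-1})$ has fitted values $m\mathbf z+\boldsymbol\xi^t-\gamma\mathbf b^{t-1}$. By (6),

$$
\|\ell'(\mathbf X\boldsymbol\beta^t,\mathbf y)-\kappa\mathbf b^t\|\le2\|\mathbf b^t-\mathbf b^{t-1}\|.
$$

Moreover $\langle\mathbf z,\mathbf b^t\rangle\to0$ by (5), and $\mathsf G^*\mathbf b^t=\mathbf a^t-\mathbf a^{t+1}$. The gradient of (2) at $\boldsymbol\beta^t$ thus vanishes in the same double limit. By strong convexity, so does $|\boldsymbol\beta^t-\hat{\boldsymbol\beta}_\ell|$. All the claims now follow from Lemma 1. ∎

## B. Proof of Theorem 1(a)

### B.1. The best residual function at a given noise level

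Fix $c>0$ and let $r=z+\sqrt cN$. By Gaussian integration by parts, the first two equations of (5) with $m=1$ read

$$
\mathbb E[zh]=0,\qquad \mathbb E[Nh]=\sqrt c. \tag{9}
$$

These make sense for every $h\in L^2(r,y)$. Write $M=M(c)$ and define

$$
\hat h=r-\frac{\eta_c}{1-M},\qquad k(c)=1-\frac{M}{c(1-M)}.
$$

Since $\mathbb E[r\eta_c]=1$ and $\mathbb E[z\eta_c]=\mathbb E\eta_c^2=1-M$, we have

$$\mathbb E[z\hat h]=0,\qquad\mathbb E[r\hat h]=\mathbb E\hat h^2=c\,k(c).$$

By (3), $k(c)>\gamma$ for $c>\nu_*$, and $k(\nu_*)=\gamma$ if $\nu_*>0$. For these values of $c$, the function $h_c^*=\hat h/k(c)$ satisfies (9). Any $h$ satisfying (9) has $\mathbb E[h\hat h]=c$, and therefore

$$
\mathbb E h^2=\frac{c}{k(c)}+\mathbb E(h-h_c^*)^2. \tag{10}
$$

In particular, $\gamma\,\mathbb E(h_c^*)^2<c$ for all $c>\nu_*$.

### B.2. A linear parametrization of solutions

Let $\mathcal T$ be the space of finite sums

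$$
H(t,y)=at+\sum_j\big(a_{j,y}\cos\omega_jt+b_{j,y}\sin\omega_jt\big),
$$

where the frequency $0$ is allowed. Let $H^{[c]}$ be obtained by multiplying each term of frequency $\omega$ by $e^{c\omega^2/2}$ and leaving $at$ unchanged. The map $H\mapsto H^{[c]}$ is a bijection of $\mathcal T$ that commutes with differentiation. It undoes Gaussian smoothing:

$$\mathbb E H^{[c]}(t+\sqrt cN,y)=H(t,y).$$

Consequently, for every $c\ge0$, the function $H^{[c]}$ satisfies the first two equations of (5) with $m=1$ exactly when $H$ belongs to

$$
\mathcal A=\{H\in\mathcal T:\ \mathbb E[zH(z,y)]=0,\ \mathbb E[H'(z,y)]=1\}.
$$

This affine space does not depend on $c$.

If $(\xi,\tilde\xi)$ is centered Gaussian, independent of $(z,y)$, with variances $c,\tilde c$ and covariance $q$, then

$$
\gamma\,\mathbb E\big[H^{[c]}(z+\xi,y)\tilde H^{[\tilde c]}(z+\tilde\xi,y)\big]
=\gamma\sum_{j\ge0}\frac{q^j}{j!}\mathbb E\big[H^{(j)}(z,y)\tilde H^{(j)}(z,y)\big]\equiv\Gamma(H,\tilde H;q). \tag{11}
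$$

For complex exponentials, (11) follows from
$$e^{(c\omega^2+\tilde c\tilde\omega^2)/2}\,\mathbb Ee^{i\omega\xi+i\tilde\omega\tilde\xi}=e^{-q\omega\tilde\omega}.$$
Linear terms follow by differentiating at frequency zero. The function $\Gamma$ is bilinear in $(H,\tilde H)$ and entire in $q$.

### B.3. A connected family of stable solutions

For $c>0$, let

$$
\Omega_c=\{H\in\mathcal A:\ \Gamma(H,H;c)<c\}.
$$

This set is convex, because $\Gamma(H,H;c)$ is a nonnegative quadratic form in $H$.

It is also nonempty for $c>\nu_*$. Indeed, $\mathcal T$ is dense in $L^2(r,y)$ by uniqueness of Fourier transforms, so we can approximate $h_c^*$ by an element of $\mathcal T$. The two functionals in (9) take the values $(1,\sqrt c)$ at $h=r$ and $(\tau,0)$ at $h=y$. Adding small multiples of $r$ and $y$ thus restores (9) while keeping $\gamma\mathbb Eh^2<c$. Writing $h=H^{[c]}$ gives $H\in\Omega_c$.

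Put $c_1=\nu_*+\varepsilon$ and $H_0(t,y)=t-y/\tau$. Since $\Gamma(H_0,H_0;c)=\gamma(\tau^{-2}-1+c)$, we have $H_0\in\Omega_{c_0}$ for some $c_0>c_1$.

Each $H$ belongs to $\Omega_c$ for an open set of values of $c$. By compactness, there is a finite family containing $H_0$ that meets $\Omega_c$ for every $c\in[c_1,c_0]$. Let $E\subset\mathcal A$ be the finite-dimensional affine space of functions using only the frequencies of this family, and set

$$
\Omega=\bigcup_{c\in[c_1,c_0]}(\Omega_c\cap E).
$$

Each set in this union is nonempty, convex and open in $E$, and it meets those indexed by all nearby $c$. Hence $\Omega$ is open and connected.

Let $H\in\Omega_c\cap E$. The function $q\mapsto\Gamma(H,H;q)-q$ is convex on $[0,c]$, nonnegative at $0$ and negative at $c$. It has a unique zero $c_H$ in this interval, and its slope there is negative. Since $c_H$ is the smallest nonnegative zero, it does not depend on the choice of $c$.

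Put $h_H=H^{[c_H]}$. Applying (11) to $H$ and to $H'$ gives

$$
\gamma\,\mathbb Eh_H^2=c_H,\qquad \gamma\,\mathbb E(h_H')^2=\partial_q\Gamma(H,H;c_H)<1.
$$

Thus $(1,c_H,h_H)$ is a stable solution. The map $H\mapsto c_H$ is continuous, because the same $c$ works near $H$ and the zero in $[0,c]$ is unique.

### B.4. The covariance kernel

For $H,\tilde H\in\Omega$, let $C(H,\tilde H)$ be the fixed point of (8) for the two solutions just constructed. By (11), it is the unique root of

$$
q=\Gamma(H,\tilde H;q),\qquad |q|\le\sqrt{c_Hc_{\tilde H}}. \tag{12}
$$

**Lemma 2.** *There are a real Hilbert space $\mathcal H$ and a real analytic map $\varphi:\Omega\to\mathcal H$ with $C(H,\tilde H)=\langle\varphi(H),\varphi(\tilde H)\rangle_{\mathcal H}$.*

*Proof.* Start from the zero kernel and iterate $C\mapsto\Gamma(\cdot,\cdot;C)$. By (11) and the Schur product theorem, each iterate is positive semidefinite. The iterates converge pointwise to $C$ by contraction. So $C$ is positive semidefinite and has a feature map $\varphi$.

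Uniqueness in (12) and continuity of $c_H$ show that $C$ is continuous. By stability, $|\partial_q\Gamma|<1$ at the root. The analytic implicit function theorem then shows that $C$ is jointly real analytic on $\Omega\times\Omega$.

Inner products of difference quotients of $\varphi$ converge to derivatives of $C$. These quotients are therefore Cauchy in $\mathcal H$, and by iteration $\varphi$ is smooth. For every multi-index $a$, locally uniformly in $H$,

$$
\|\partial^a\varphi(H)\|_{\mathcal H}^2=\partial_H^a\partial_{\tilde H}^aC(H,\tilde H)\big|_{\tilde H=H}\le B^{2|a|+2}(a!)^2
$$

for some constant $B$. The Taylor series of $\varphi$ thus converges locally to $\varphi$. ∎

### B.5. Continuation from the square loss

As $H\to H_0$ in $E$, we have $h_H'\to1$ uniformly. For $H$ in a small open neighborhood $\Omega'\subset\Omega$ of $H_0$, the map $t\mapsto t-\gamma h_H(t,y)$ is therefore an increasing diffeomorphism. Equation (6) with $\kappa=\alpha$ then defines a loss $\ell_H$, with curvature $\alpha h_H'/(1-\gamma h_H')$. After shrinking $\Omega'$, all these losses lie in $\mathcal L_\delta$.

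Let $\psi=(1,\varphi):\Omega\to\mathbb R\oplus\mathcal H$. If a vector $v$ is orthogonal to $\psi(\Omega')$, the analytic function $\langle v,\psi(\cdot)\rangle$ vanishes on $\Omega'$, and hence on the connected set $\Omega$. So $\psi(\Omega)$ lies in the closed linear span of $\psi(\Omega')$.

Choose $H_*\in\Omega_{c_1}\cap E$, for which $\|\varphi(H_*)\|_{\mathcal H}^2=c_{H_*}<c_1$. Approximate $\psi(H_*)$ by a finite combination of vectors $\psi(H_k)$ with $H_k\in\Omega'$. Dividing by the first coordinate, which is close to $1$, we obtain weights with

$$
\sum_kw_k=1,\qquad\sum_{k,l}w_kw_l\,C(H_k,H_l)<c_1=\nu_*+\varepsilon.
$$

Proposition 3, applied to the losses $\ell_{H_k}$, concludes the proof. ∎

## C. Proof of Theorem 2

Take $\mathbf A=\mathbf I$. Removing the two blocks does not change $\gamma$.

**The dictionary.** Let $\ell$ be one of the losses of Section B.5. By Proposition 3, its fitted values and labels converge in $W_2$ to some pair $(T,y)$. By density and dominated convergence, the dictionary contains losses $\tilde\ell$ with $\mathbb E(\tilde\ell'(T,y)-\ell'(T,y))^2$ arbitrarily small.

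The gradient of the $\tilde\ell$-risk at $\hat{\boldsymbol\beta}_\ell$ is then arbitrarily small with high probability. By uniform strong convexity, so is $|\hat{\boldsymbol\beta}_{\tilde\ell}-\hat{\boldsymbol\beta}_\ell|$.

Consider the population square risk

$$
Q(\boldsymbol\beta)=\mathbb E(y-\mathbf x^{\mathsf T}\boldsymbol\beta)^2=1-2\tau m+m^2+\sigma^2\ \ge\ 1-\frac{\tau^2}{1+\nu(\boldsymbol\beta)}. \tag{13}
$$

Multiply the ensemble of Theorem 1(a) by $\tau/(1+\nu_*)$, and replace its finitely many members by close dictionary members. Since $\varepsilon$ is arbitrary and $K_n\to\infty$, the minimum of $Q$ over the span of the first $K_n$ members is at most $1-\tau^2/(1+\nu_*)+o_P(1)$.

**The weights.** Condition on the members. On a fresh sample, every residual $y-\mathbf x^{\mathsf T}\boldsymbol\beta$ with $\boldsymbol\beta$ in their span is a linear form in $(y,z,\mathbf N)$. Here $\mathbf N$ is standard Gaussian in $\mathbb R^{K_n}$ and independent of $(y,z)$.

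The second moment matrix of this vector is bounded below, after dropping $z$ if $z=y$ almost surely. Because $K_n=o(\sqrt n)$, its empirical version on the first block differs from it by $o_P(1)$ in operator norm. The empirical square risk thus equals $(1+o_P(1))Q$, uniformly over the span. Hence

$$Q(\hat{\boldsymbol\beta}_{\rm U})\le1-\frac{\tau^2}{1+\nu_*}+o_P(1),$$

and (13) gives $\nu(\hat{\boldsymbol\beta}_{\rm U})\le\nu_*+o_P(1)$.

**The decision rule.** Fix $c>\nu_*$ and $\varepsilon>0$. Choose a rule, given by a finite union of intervals, whose error on $(z+\sqrt cN,y)$ is at most $\mathcal E(c)+\varepsilon$.

If $\nu(\hat{\boldsymbol\beta}_{\rm U})\le c$, rescaling the score and adding independent Gaussian noise reproduces this pair in law. Fixing the added noise at a suitable value gives a rule based on the score, with the same number of intervals and no larger error.

The class in step 3 has VC dimension at most $2K_n$. Its empirical errors on the second block are therefore uniformly within $o_P(1)$ of its test errors. So $\mathcal M(\hat\phi_{\rm U})\le\mathcal E(c)+\varepsilon+o_P(1)$. Let $c\downarrow\nu_*$ and $\varepsilon\downarrow0$. ∎

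## D. Proof of Theorem 3

We realize the training set as the accepted samples in a rejection scheme with Gaussian features. When acceptance is rare, the rejected samples make a vanishing contribution to the potential. Links between non-Gaussian components and single-index models also appear in Damian et al. (2024).

Let $W,W_1,W_2,\dots$ be independent standard Gaussian variables. For a function $g$, write $g_q(v)=\mathbb E\,g(\sqrt q\,v+\sqrt{1-q}\,N)$. The following is Theorem 2 of Barbier et al. (2019), for a Gaussian prior and a finite output alphabet.

**Lemma 3.** *Let $\boldsymbol\theta,\mathbf x_1,\dots,\mathbf x_{n'}$ be independent $\mathcal N(\mathbf 0,\mathbf I_p)$ vectors, with $n'/p\to\lambda$. Each $\mathbf x_i$ is observed with an output drawn from $\pi(\cdot\mid\boldsymbol\theta^{\mathsf T}\mathbf x_i/\sqrt p)$, where each $\pi(o\mid\cdot)$ is almost everywhere continuous. For almost every $\lambda>0$, the function*

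$$
F(q)=\frac{q+\log(1-q)}2+\lambda\sum_o\mathbb E\big[\pi_q(o\mid W)\log\pi_q(o\mid W)\big]
$$

*has a unique maximizer $q$ on $[0,1)$. In that case, a posterior sample $\boldsymbol\theta'$ satisfies $|\boldsymbol\theta^{\mathsf T}\boldsymbol\theta'|/p\to q$.*

### D.1. The auxiliary model

Let $\tilde z=\sqrt\alpha\,z$. Let $L(u,y)$ be the density of $(\tilde z,y)$ divided by the standard Gaussian density at $u$. By Assumption 3, $L$ is bounded and almost everywhere continuous. For large $D$, use the outputs $\{+1,-1,\text{reject}\}$ with

$$
\pi(y\mid u)=L(u,y)/D,\qquad y=\pm1.
$$

Choose $\lambda=D\lambda_D$, with $1/\gamma<\lambda_D<1/\gamma+1/D$, so that $F$ has a unique maximizer $q_D$.

By reversibility of the Gaussian kernel, $L_q$ is the density of $(\sqrt q\,\tilde z+\sqrt{1-q}\,N,y)$ relative to the standard Gaussian. This observation is a multiple of $z+\sqrt cN$, with

$$c=c(q)=\frac{1-q}{\alpha q}.$$

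Averaged over $\tilde z$, the relative entropy of $\mathcal N(\sqrt q\,\tilde z,1-q)$ from $\mathcal N(0,1)$ is $-(\gamma q+\log(1-q))/2$. The chain rule for relative entropy gives

$$
\sum_y\mathbb E[L_q(W,y)\log L_q(W,y)]=\text{const}-\frac{\gamma q+\log(1-q)}2-I(z;z+\sqrt cN\mid y).
$$

The left side is bounded uniformly in $q$. For the rejection output, use $(1-s)\log(1-s)=-s+O(s^2)$ and $\sum_y\mathbb EL_q(W,y)=1$. We obtain, uniformly in $q\in[0,1)$,

$$
F(q)=\text{const}_D-\frac1\gamma\Psi(c(q))+O(1/D),
$$

where $\Psi(\infty)=0$. Every limit point of $q_D$ as $D\to\infty$ therefore corresponds to a global minimizer of $\Psi$. Thus $q_D>0$ for large $D$, and

$$
\liminf_{D\to\infty}c(q_D)\ge\nu_0. \tag{14}
$$

### D.2. From overlaps to arbitrary classifiers

Fix a large $D$, and write $q=q_D$ and $c=c(q_D)$. For a classifier $\phi$ and a unit vector $\mathbf e$, let

$$
S(\phi,\mathbf e)=\mathbb E_{\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_p)}L\big(\mathbf e^{\mathsf T}\mathbf x,\phi(\mathbf x)\big).
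$$

This is the accuracy of $\phi$ when the test feature equals $\tilde z$ along $\mathbf e$ and is standard Gaussian on $\mathbf e^\perp$. We claim that every $\hat\phi$ learned from the auxiliary data satisfies

$$
S(\hat\phi,\boldsymbol\theta/|\boldsymbol\theta|)\le1-\mathcal E(c)+o_P(1). \tag{15}
$$

Suppose instead that, along a subsequence, the left side exceeds $1-\mathcal E(c)+\varepsilon$ with probability at least $\varepsilon$. Choose an integer $k>1+1/q$ with $2\|L\|_\infty/\sqrt k<\varepsilon$. By Ramsey's theorem, there is $J$ such that every two-coloring of the pairs of $J$ points contains a monochromatic set of size $k$.

Draw $J$ independent posterior samples and normalize them to unit length. Any randomness of the learning rule is included in the conditioning. By Jensen's inequality, all $J$ directions give accuracy above $1-\mathcal E(c)+\varepsilon$ with probability at least $\varepsilon^J$.

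A pair of posterior samples has the same law as $(\boldsymbol\theta,\boldsymbol\theta')$. By Lemma 3, all pairwise inner products are thus $\pm q+o_P(1)$. Color the pairs by their sign. A set of $k$ unit vectors cannot have all inner products near $-q$, since the squared norm of their sum would be negative.

Along the subsequence, there are therefore deterministic $\phi$ and $\mathbf e_1,\dots,\mathbf e_k$ with $\mathbf e_i^{\mathsf T}\mathbf e_j\to q$ for $i\ne j$, such that

$$
1-\mathcal E(c)+\varepsilon\le\frac1k\sum_jS(\phi,\mathbf e_j)\le\mathbb E\max_y\frac1k\sum_jL(\mathbf e_j^{\mathsf T}\mathbf x,y).
$$

Since $q<1$, the vector $(\mathbf e_j^{\mathsf T}\mathbf x)_j$ converges in total variation to $(\sqrt q\,W+\sqrt{1-q}\,W_j)_j$. Conditionally on $W$, the terms of the average are then independent with mean $L_q(W,y)$. The limit of the right side is at most

$$
\mathbb E\max_yL_q(W,y)+\frac{2\|L\|_\infty}{\sqrt k}<1-\mathcal E(c)+\varepsilon.
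$$

This contradiction proves (15).

### D.3. Return to the mixture

Extend the auxiliary samples to an infinite sequence and keep the first $n$ accepted ones. The acceptance probability tends to $1/D$, and $\lambda_D>1/\gamma$. With high probability, these samples lie among the first $n'$. Hence (15) applies to any rule trained on them.

Given $\boldsymbol\theta$, the accepted samples are independent. Each equals $u/R$ along $\mathbf e$ and is independently standard Gaussian on $\mathbf e^\perp$. The pair $(u,y)$ has the law of $(\tilde z,y)$ tilted by $e^{tu^2}$, where

$$
t=\tfrac12(1-R^{-2})=O_P(n^{-1/2}).
$$

Let $\mathbb Q_n$ be the joint law of $\boldsymbol\theta$ and these $n$ samples, and let $\mathbb P_n$ be the same law with the tilt removed. Then $\mathbb P_n$ is exactly model (1) with $\mathbf A=\mathbf A_{\boldsymbol\theta}$. Since $\tilde z$ is sub-Gaussian, for small $t$,

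$$
\mathbb E_{\mathbb Q_n}\Big[\Big(\frac{d\mathbb P_n}{d\mathbb Q_n}\Big)^2\,\Big|\,\boldsymbol\theta\Big]=\big(\mathbb Ee^{t\tilde z^2}\,\mathbb Ee^{-t\tilde z^2}\big)^n=e^{O(nt^2)}.
$$

Apply Cauchy–Schwarz on the event $nt^2\le B$ and then let $B\to\infty$. This shows that events of vanishing $\mathbb Q_n$-probability have vanishing $\mathbb P_n$-probability. So (15) holds under $\mathbb P_n$.

Finally, the true accuracy $1-\mathcal M(\hat\phi)$ differs from $S(\hat\phi,\mathbf e)$ by at most the total variation distance between $(\tilde z/R,y)$ and $(\tilde z,y)$. This is $o_P(1)$, because $R\to1$ and $\tilde z$ has a density. Thus $\mathcal M(\hat\phi)\ge\mathcal E(c(q_D))-o_P(1)$. Let $D\to\infty$ and use (14). ∎

## E. Proofs of Theorem 4 and Theorem 1(b)

The reduction to message passing follows Celentano et al. (2020) and Montanari & Wu (2022). The scaling $\sqrt\alpha$ in $\mathbf A_{\boldsymbol\theta}$ is what makes the resulting bound match (3).

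We may assume $\nu_*>0$. Put $\tilde z=\sqrt\alpha\,z$, $v=\alpha\nu_*$ and $\tilde r=\tilde z+\sqrt vN$. By (3),
$$\mathbb E\operatorname{Var}(\tilde z\mid\tilde r,y)=\frac{\alpha v}{1+v}.$$
Since $\tilde z-N/\sqrt v=(1+1/v)\tilde z-\tilde r/v$, it follows that

$$
\mathbb E\Big(\mathbb E\big[\tilde z-N/\sqrt v\,\big|\,\tilde r,y\big]\Big)^2=\alpha+\frac1v-\Big(1+\frac1v\Big)^2\frac{\alpha v}{1+v}=\frac\gamma v. \tag{16}
$$

**Reduction.** Let $\mathsf X=\mathbf X/\sqrt p$ and let $\Pi$ be the projection on $\boldsymbol\theta^\perp$. Up to operators of norm $o_P(1)$,

$$
\mathsf X\mathbf a=\langle\boldsymbol\theta,\mathbf a\rangle\tilde{\mathbf z}+\mathsf G\Pi\mathbf a,\qquad \mathsf X^*\mathbf b=\langle\tilde{\mathbf z},\mathbf b\rangle\boldsymbol\theta+\Pi\mathsf G^*\mathbf b.
$$

After rescaling and inserting products with zero vectors, the method alternates between $\mathsf X$ and $\mathsf X^*$. We build an instance of Lemma 1, together with vectors

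$$
\mathbf r^t=m_t\tilde{\mathbf z}+\boldsymbol\xi^t,\qquad\mathbf u^t=\mu_t\boldsymbol\theta+\boldsymbol\zeta^t,
$$

that has the following property. Up to errors of norm $o_P(1)$, every vector of the method in $\mathbb R^p$ is a Lipschitz $C^1$ entrywise function of the $\mathbf u^j$ defined so far. Every vector in $\mathbb R^n$ is such a function of $\mathbf y$ and the $\mathbf r^j$.

Entrywise operations preserve this property. If $\mathsf X$ is applied to $f_t(\mathbf u^{<t})$, set

$$m_t=\mathbb E[\theta f_t],\qquad F_t=f_t-m_t\theta.$$

The product is $\mathbf r^t$ plus a linear combination of the earlier $\mathbf b^j$, up to $o_P(1)$.

If $\mathsf X^*$ is applied to $\mathbf b^t=h_t(\mathbf r^{\le t},\mathbf y)$, set $B_t=h_t$ and

$$
\mu_t=\mathbb E[\tilde zh_t]-\sum_{j\le t}m_j\,\mathbb E[\partial_jh_t].
$$

The vectors $\boldsymbol\zeta^t$ and $\mathbf a^j$ are asymptotically orthogonal to $\boldsymbol\theta$. The product is therefore $\mathbf u^t+\sum_j\mathbb E[\partial_jh_t]\,f_j(\mathbf u^{<j})+o_P(1)$, as required.

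**The invariant.** We show by induction that, at each stage,

$$
\operatorname{Cov}(\xi)\succeq v\,mm^{\mathsf T},\qquad \operatorname{Cov}(\zeta)\succeq v\,\mu\mu^{\mathsf T}, \tag{17}
$$

where $m=(m_j)$ and $\mu=(\mu_j)$. Both statements are initially empty.

Suppose the second inequality holds for indices below $t$. Then $u^{<t}$ can be realized as $\mu(\theta+\sqrt vN)$ plus independent noise. By Cauchy–Schwarz, every square-integrable $f(u^{<t})$ satisfies $(\mathbb E[\theta f])^2\le\mathbb Ef^2/(1+v)$. Equivalently,

$$
\mathbb Ef^2-(\mathbb E[\theta f])^2\ge v\,(\mathbb E[\theta f])^2. \tag{18}
$$

Taking $f=\sum_{j\le t}w_jf_j$ gives the first inequality of (17) up to index $t$.

We can then realize $r^{\le t}$ as $m\tilde r$ plus independent noise. For $h=\sum_{j\le t}w_jh_j$, Gaussian integration by parts gives

$$\sum_jw_j\mu_j=\mathbb E[(\tilde z-N/\sqrt v)\,h].$$

By (16) and Cauchy–Schwarz, $v(\sum_jw_j\mu_j)^2\le\gamma\,\mathbb Eh^2$. This is the second inequality of (17) up to index $t$.

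For the output $\hat{\boldsymbol\beta}\approx f(\mathbf u)/\sqrt p$, we have
$$m(\hat{\boldsymbol\beta})\to\sqrt\alpha\,\mathbb E[\theta f],\qquad\sigma(\hat{\boldsymbol\beta})^2\to\mathbb Ef^2-(\mathbb E[\theta f])^2.$$
Inequality (18) proves Theorem 4. ∎

**Proof of Theorem 1(b).** It suffices to prove the bound uniformly over bounded weights. That statement does not depend on $\mathbf A$, so take $\mathbf A=\mathbf A_{\boldsymbol\theta}$.

The singular values of $\mathbf A_{\boldsymbol\theta}$ stay bounded away from $0$ and $\infty$. Each objective (2) is thus uniformly strongly convex and smooth with high probability. Gradient descent approximates each member to any fixed accuracy in a number of steps independent of $n$.

The $K$ runs together form a first-order method. Their Gram matrix and their overlaps with $\boldsymbol\theta$ converge, and (18) applies to every linear combination of their outputs. The bound therefore holds uniformly over bounded weights. Letting the approximation error tend to zero gives the claim. ∎

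## F. Proofs of Propositions 1 and 2

Put $s=1/c$. The critical points of $\Psi$ are the zeros of $1/M-1-s/\alpha$. Since $dM/ds=-\mathbb EV_c^2$ (Guo et al., 2011), this function has negative slope at any zero where

$$
\alpha\,\mathbb EV_c^2<M(c)^2. \tag{19}
$$

If (19) holds at every zero, there is only one zero, and $\nu_0=\nu_*$.

**Proof of Proposition 1.** The posterior of $z$ given $(r,y)$ is $(s+\alpha)$-strongly log-concave. The Brascamp–Lieb inequality gives $0<V_c\le1/(s+\alpha)$. At a zero, $M=\alpha/(s+\alpha)$, so the upper bound is strict with positive probability. Hence $\mathbb EV_c^2<M/(s+\alpha)=M^2/\alpha$, which is (19). ∎

**Proof of Proposition 2.** Let $Y$ be the label before flipping and let $\rho=1+\Delta^2$. Conditioning on $Y$ gives

$$
V_c=\frac c{1+\rho c}+\frac{\rho\Delta^2c^2}{(1+\rho c)^2}\operatorname{Var}(Y\mid r,y). \tag{20}
$$

*Uniqueness of the critical point.* By (7), Proposition 3 and Theorem 1(b), $\nu_*=O(\gamma)$. At every critical point, (20) then gives $\mathbb EV_c^2/M^2=1+O(\gamma^2)$. Since $1/\alpha>1+\gamma$, inequality (19) holds for small $\gamma$.

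*The optimal residual is not monotone.* Take $c=\nu_*$. Since $\eta_c'=V_c/c$ and $1-M=1/(1+\alpha c)$, the function $h_c^*$ decreases wherever $V_c>c/(1+\alpha c)$.

Because $\epsilon>0$, for each $y$ there is a value of $r$ at which $\operatorname{Var}(Y\mid r,y)=1$. At that point $V_c=c(1+\rho^2c)/(1+\rho c)^2$. For small $\gamma$,

$$
(1+\rho^2c)(1+\alpha c)-(1+\rho c)^2=c\,(\Delta^4-\gamma-\gamma\rho^2c)>0.
$$

So $h_{\nu_*}^*$ is strictly decreasing on some interval.

*Every nontrivial loss is represented.* If $\ell'(0,\pm1)=0$, then $\hat{\boldsymbol\beta}_\ell=\mathbf 0$ and $\nu=\infty$. Otherwise we use a convex program of the kind studied by Koriyama & Bellec (2025). Minimize $\mathbb E\,\ell(mz+U,y)$ over $m\in\mathbb R$ and $U$ in the cone

$$
\{U\in L^2(z,y,N):\ \sqrt\alpha\,\|U\|_2\le\mathbb E[UN]\}.
$$

On this cone $\|mz+U\|_2\ge\sqrt\alpha\|U\|_2$, so the problem is coercive and has a minimizer. The variable $Z=\ell'(mz+U,y)$ satisfies $\mathbb E[zZ]=\mathbb E[UZ]=0$. It also lies in the dual cone, which means $\sqrt\gamma\,\|Z\|_2\le\mathbb E[ZN]$.

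If $U=0$, then $Z$ is independent of $N$, which forces $Z=0$. If $Z=0$, then $mz+U$ is a function of $y$. This forces $U=0$, then $m=0$, and then $\ell'(0,\pm1)=0$, which we excluded. So $U$ and $Z$ are nonzero and orthogonal.

Their angles with $N$ are at most $\arccos\sqrt\alpha$ and $\arccos\sqrt\gamma$, and these two bounds add up to $\pi/2$. Both bounds are therefore attained, and $N$ lies in the plane of $U$ and $Z$. For some $c,\kappa>0$,

$$
U+\frac\gamma\kappa Z=\sqrt c\,N,\qquad \gamma\,\mathbb E(Z/\kappa)^2=c,\qquad\mathbb E[NZ/\kappa]=\sqrt c.
$$

Let $h(t,y)$ be the unique solution of (6) for this $\kappa$. It is Lipschitz and $C^1$, and $h(mz+\sqrt cN,y)=Z/\kappa$. Thus $(m,c,h)$ solves (5) and represents $\ell$.

*The gap.* By Proposition 3, $\nu(\hat{\boldsymbol\beta}_\ell)\to c/m^2$, which is infinite if $m=0$. If $m\ne0$, the increasing function $h(mt,y)/m$ gives a solution with signal coefficient $1$ and variance $c/m^2$. By Theorem 1(b), these variances are at least $\nu_*$.

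Suppose that a sequence of such solutions $(1,c_j,h_j)$ had $c_j\to\nu_*$. By (10),

$$
\mathbb E(h_j-h_{c_j}^*)^2=c_j\Big(\frac1\gamma-\frac1{k(c_j)}\Big)\to0.
$$

On compact sets, the densities of $(z+\sqrt{c_j}N,y)$ are bounded below uniformly in $j$, and $h_{c_j}^*\to h_{\nu_*}^*$ uniformly. So $h_{\nu_*}^*$ would be a local $L^2$ limit of increasing functions, although it decreases on an interval.

The infimum of the limits $c/m^2$ over all losses is therefore strictly larger than $\nu_*$. This proves the proposition. ∎
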